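# A Note on the Number of Decision Variables in Parametric Weak Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weak vector equilibrium problems with $m$ criteria on compact convex sets. The bifunctions are continuous, zero on the diagonal, monotone, and cone-strictly convex in the second variable. Each weight then determines one solution, and the weights with a common solution form a cell. For vector optimization, the cells at each parameter can be reproduced with $m$ decision variables. We show that for equilibrium problems with $m\ge4$ no finite number of variables need suffice. We also estimate how many variables are needed, in the worst case, to give distinct constant solutions to $p$ disjoint compact convex sets of weights. This number is at most $2$ for $m=2$, is $O(\log^3p)$ for $m=3$, and has exact order $p$ for $m\ge4$. The examples come from a converse to the continuity theorem of Preechasilp and Wangkeeree.

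## 1. Introduction

Vector equilibrium problems contain vector optimization problems as a special case, and both are commonly studied by linear scalarization. Much is known about the continuity of the resulting solution mappings. It is less clear how complicated these mappings can be.

In 2008, Gong [1] and Gong and Yao [2] proved semicontinuity results under strict monotonicity. In 2014, Peng and Chang [3] required strict monotonicity only at the reference parameter. In 2015, Preechasilp and Wangkeeree [4] replaced it by monotonicity together with $C$-strict convexity, so that vector optimization is covered as well. Under their hypotheses each weight selects one solution, and the weights are partitioned into convex cells.

For optimization, such partitions are well understood. Benson and Sun [5] described them in the linear case through the outcome space. In the language of scoring rules, Lambert and Shoham [6] identified the finite ones with power diagrams, and Frongillo and Kash [7] characterized the general ones by the flat pieces of convex functions. Hamada et al. [8] studied the solution mapping of smooth strongly convex problems. An optimization problem can be moved to its outcome space, so $m$ criteria never call for more than $m$ variables.

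An equilibrium problem has no outcome space. We therefore ask: *under the hypotheses of [4], can the number of decision variables still be reduced to a bound depending only on the number of criteria, without changing the cells?* We know of no earlier treatment of this question.

The answer is negative for every ordering cone with $m\ge4$, where finite dimension may be impossible (Theorem 14). Theorem 9 gives a quantitative version in which $p$ convex sets of weights are prescribed and the other weights are left free. Its growth is linear in $p$ exactly when $m\ge4$. Theorem 7 shows that, up to an embedding into $\ell^2$, continuity and convexity of the cells are the only restrictions on a scalarized solution mapping.

Several ingredients come from other subjects. Skew-symmetric bilinear comparisons are those of Fishburn's utility theory [9]. The lower bound uses the sign-rank theorem of Alon, Frankl, and Rödl [10] (see also [11]), and a configuration in the spirit of Besicovitch's mutually touching convex bodies [12]. The bound for three criteria uses the idea of a segment tree [13] and the known principle that short protocols give matrices of small sign rank (compare [14]).

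Section 2 fixes the setting. Section 3 contains the main results, and Section 4 compares them with vector optimization.

## 2. Preliminaries

Let $X$ be a real Hausdorff topological vector space and $M$ a nonempty separable metrizable space. Let $Y=\mathbb R^m$ with $m\ge2$, and let $C\subset Y$ be a pointed closed convex cone. Fix $e\in\operatorname{int}C$. The set of *weights*
$$B=\{\xi\in Y^*:\ \xi(e)=1,\ \xi\ge0\text{ on }C\}$$
is compact and convex, of dimension $m-1$.

The functions $\xi\mapsto\xi(y)$, $y\in Y$, are exactly the affine functions on the hyperplane $\xi(e)=1$. We say that $y$ *separates* $(K,K')$ if this function is positive on $K$ and negative on $K'$. Every pair of disjoint compact convex subsets of $B$ is separated by some $y$.

Given $A:M\rightrightarrows X$ and a $Y$-valued mapping $f(x,y,\mu)$, defined for $x,y\in A(\mu)$, put
$$S(\mu)=\{x\in A(\mu):f(x,y,\mu)\notin-\operatorname{int}C\ \ \forall y\in A(\mu)\},$$
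$$S_\xi(\mu)=\{x\in A(\mu):\xi(f(x,y,\mu))\ge0\ \ \forall y\in A(\mu)\}.$$
We omit $\mu$ when $M$ is a point.

**Definition 1.** The problem $(A,f)$ is *regular* if the following conditions hold:

1. $A$ is continuous, with nonempty compact convex values;
2. $f$ is continuous and $f(x,x,\mu)=0$;
3. $f(x,y,\mu)+f(y,x,\mu)\in-C$;
4. $f(x,\cdot,\mu)$ is $C$-strictly convex: for $y\ne y'$ and $0<t<1$,
$$tf(x,y,\mu)+(1-t)f(x,y',\mu)-f(x,ty+(1-t)y',\mu)\in\operatorname{int}C.$$

These are the hypotheses of [4, Theorem 8], imposed at every parameter, with the usual normalization on the diagonal. The following facts are essentially known [1, 4].

**Lemma 2.** *For a regular problem, each $S_\xi(\mu)$ is a singleton $\{\sigma(\xi,\mu)\}$. The mapping $\sigma$ is continuous on $B\times M$, and $S(\mu)=\sigma(B,\mu)$. The nonempty level sets of $\sigma(\cdot,\mu)$, called the* cells *at $\mu$, are compact and convex. If $x=\sigma(\xi,\mu)$ and $y\in A(\mu)\setminus\{x\}$, then*
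$$\xi(f(x,y,\mu))>0>\xi(f(y,x,\mu)).\tag{1}$$

*Proof.* Fan's minimax inequality [15] gives $S_\xi(\mu)\ne\emptyset$. If $x\in S_\xi(\mu)$ and $y\neq x$, then
$$0\le\xi\bigl(f(x,\tfrac12(x+y),\mu)\bigr)<\tfrac12\xi(f(x,y,\mu)).$$
Monotonicity now gives (1), and hence uniqueness.

Let $(\xi_\alpha,\mu_\alpha)\to(\xi,\mu)$. By upper semicontinuity and compactness, every subnet of $\sigma(\xi_\alpha,\mu_\alpha)$ has a cluster point in $A(\mu)$. By lower semicontinuity of $A$ and continuity of $f$, that point lies in $S_\xi(\mu)$. Thus $\sigma$ is continuous.

The formula for $S(\mu)$ is [4, Lemma 6]. Each cell is an intersection of $B$ with closed half-spaces. ∎

**Definition 3.** Let $\mathcal K=(K_1,\dots,K_p)$ be a family of pairwise disjoint nonempty compact convex subsets of $B$. A regular problem without parameter *realizes* $\mathcal K$ if $\sigma$ is constant on each $K_s$ and these $p$ values are distinct. Let $d(\mathcal K)$ be the least dimension of the feasible set of such a problem. Let $D_C(p)$ be the supremum of $d(\mathcal K)$ over all families of size $p$.

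We need two further known results.

**Lemma 4.** *Let $g_0,\dots,g_3$ be real convex functions on a nonempty convex set $D\subset\mathbb R^N$. Suppose that $\lambda_l>0$ and $\sum_l\lambda_lg_l\ge0$ on $D$. Then there are affine functions $a_l$ with $a_l\le g_l$ and $\sum_l\lambda_la_l\ge0$ on $D$.*

*Proof.* Extend each $g_l$ by $+\infty$. The formula for the conjugate of a sum [16, Theorem 16.4] gives vectors $w_l$ with $\sum_l w_l=0$ and $\sum_l(\lambda_lg_l)^*(w_l)\le0$. Take $a_l=\lambda_l^{-1}\bigl(\langle w_l,\cdot\rangle-(\lambda_lg_l)^*(w_l)\bigr)$. ∎

The *sign rank* of a matrix $(\varepsilon_{ij})$ with entries $\pm1$ is the least rank of a real matrix $(h_{ij})$ such that $\varepsilon_{ij}h_{ij}>0$ for all $i,j$.

**Lemma 5** (see [10]). *For every sufficiently large $n$, some $n\times n$ matrix with entries $\pm1$ has sign rank at least $n/32$.*

## 3. Main Results

All our constructions use the next lemma, which adds strict convexity without moving the prescribed solutions.

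**Lemma 6.** *Let $E$ be a nonempty compact subset of a Hilbert space, and let $A=\overline{\operatorname{conv}}\,E$. Let $b:A\times A\times M\to Y$ be continuous, affine in each of its first two variables, and skew-symmetric in them. Let $W\subset B$ be nonempty and compact, and let $\tau:W\times M\to E$ be continuous. Suppose that*
$$\xi\bigl(b(\tau(\xi,\mu),z,\mu)\bigr)>0\qquad\text{for all }(\xi,\mu)\in W\times M,\ z\in E\setminus\{\tau(\xi,\mu)\}.\tag{2}$$
*Then there is a continuous $\varphi:A\times M\to\mathbb R$ such that*
$$f(x,y,\mu)=b(x,y,\mu)+\bigl(\varphi(y,\mu)-\varphi(x,\mu)\bigr)e\tag{3}$$
*defines a regular problem on $A$ with $\sigma=\tau$ on $W\times M$.*

*Proof.* The set $A$ is compact. For fixed $(\xi,\mu)$, the affine function in (2) is nonnegative on $A$, so its zero set is a compact face. By Milman's theorem, the extreme points of this face lie in $E$. By (2) and the Krein–Milman theorem, the face is $\{\tau(\xi,\mu)\}$. In particular, $\tau(\xi,\mu)$ is an extreme point of $A$.

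Hence the function
$$G(y,\mu)=\min_{\xi\in W}\xi\bigl(b(\tau(\xi,\mu),y,\mu)\bigr)$$
is continuous, nonnegative, and concave in $y$. It vanishes when $y=\tau(\xi,\mu)$, and it is positive when $y$ is not an extreme point of $A$.

Choose $R$ so that $Q(y)=R^2-\|y\|^2$ is nonnegative on $A$, and put
$$\varphi(y,\mu)=-\sum_{n\ge1}2^{-n}\min\{G(y,\mu),\,Q(y)/n\}.$$
The series converges uniformly, each minimum is concave in $y$, and $-G\le\varphi\le0$.

Let $z=ty+(1-t)y'$ with $y\ne y'$ and $0<t<1$. Since $G(z,\mu)>0$, for large $n$ we have
$$\min\{G(z,\mu),Q(z)/n\}=Q(z)/n>tQ(y)/n+(1-t)Q(y')/n.$$
Thus $\varphi(\cdot,\mu)$ is strictly convex, and (3) is regular.

Finally, if $x=\tau(\xi,\mu)$, then $\varphi(x,\mu)=0$. Therefore $\xi(f(x,y,\mu))\ge G(y,\mu)+\varphi(y,\mu)\ge0$ for all $y\in A$. ∎

We first prove a converse to Lemma 2.

**Theorem 7.** *Let $T$ be a compact metrizable space and $\pi:B\times M\to T$ a mapping. The following statements are equivalent:*

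*(i) $\pi$ is continuous, and every level set of every $\pi(\cdot,\mu)$ is convex;*

*(ii) there are a topological embedding $\iota:T\to\ell^2$ and a regular problem, with a constant feasible set in $\ell^2$, such that $\sigma=\iota\circ\pi$.*

*In (ii), $f$ can be taken of the form (3), with $b(\cdot,\cdot,\mu)$ bilinear.*

*Proof.* Lemma 2 shows that (ii) implies (i). Assume (i). The case where $T$ is a point is trivial.

Given $s\ne t$ in $T$ and $\mu\in M$, choose $y\in Y$ with $\|y\|\le1$ separating the level sets of $\pi(\cdot,\mu)$ over $s$ and $t$. If one of them is empty, use a multiple of $e$. The sets $\{\xi\in B:\xi(y)\le0\}$ and $\{\xi\in B:\xi(y)\ge0\}$ are compact. Hence there are open sets $U\ni s$, $V\ni t$ and $N\ni\mu$, with $U\cap V=\emptyset$, such that for all $\mu'\in N$,
$$\pi(\xi,\mu')\in U\Rightarrow\xi(y)>0,\qquad \pi(\xi,\mu')\in V\Rightarrow\xi(y)<0.\tag{4}$$
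Countably many such products $U_n\times V_n\times N_n$, with corresponding vectors $y_n$, cover $\{(s,t,\mu):s\ne t\}$.

Choose continuous functions $u_n,v_n:T\to[0,2^{-n}]$ and $w_n:M\to[0,1]$ that are positive exactly on $U_n$, $V_n$ and $N_n$, respectively. Define
$$\iota(s)=(u_1(s),v_1(s),u_2(s),v_2(s),\dots),$$
$$b(x,x',\mu)=\sum_nw_n(\mu)\,(x_{2n-1}x'_{2n}-x_{2n}x'_{2n-1})\,y_n.$$
The mapping $\iota$ is continuous and injective, hence an embedding. The bilinear mappings $b(\cdot,\cdot,\mu)$ have norm at most one, and for fixed $x,x'$ the series converges uniformly in $\mu$. Thus $b$ is continuous.

Let $s=\pi(\xi,\mu)$ and $t\ne s$. The $n$th term of $\xi(b(\iota(s),\iota(t),\mu))$ is
$$w_n(\mu)\bigl(u_n(s)v_n(t)-v_n(s)u_n(t)\bigr)\xi(y_n).$$
By (4), it is nonnegative. It is positive when $(s,t,\mu)\in U_n\times V_n\times N_n$. Apply Lemma 6 with $E=\iota(T)$, $W=B$ and $\tau=\iota\circ\pi$. ∎

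**Remark 8.** In the optimization results [6, 7], convexity of the cells is necessary but not sufficient. Theorem 7 shows that for equilibrium problems it is sufficient, even with a parameter. The next theorem measures the cost in decision variables.

**Theorem 9.** *There are absolute constants $c$ and $p_0$ such that the following statements hold for every cone $C\subset\mathbb R^m$ as in Section 2 and every $p\ge2$:*

*(i) $D_C(p)\le p-1$;*

*(ii) if $m=2$, then $D_C(p)\le2$;*

*(iii) if $m=3$, then $D_C(p)\le c(\log p)^3$;*

*(iv) if $m\ge4$ and $p\ge p_0$, then $D_C(p)\ge p/64-2$.*

We begin with the configuration used for (iv). Let $m\ge4$, and fix affinely independent $\xi^0,\dots,\xi^3\in B$. Let $\Delta$ be the set of their convex combinations whose four coefficients are all at least $1/8$.

For an $n\times n$ matrix $\varepsilon$ with entries $\pm1$, put $\theta_{ij}=2i+\varepsilon_{ij}/4$. For $1\le i,j\le n$, define subsets of $\mathbb R^3$ by
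$$K_i=\{(i,v,i^2-\tfrac1{32}):0\le v\le n+1\},$$
$$K'_j=\operatorname{conv}\{(i+t,\ j,\ i^2+\theta_{ij}t):1\le i\le n,\ t=\pm\tfrac14\}.$$
Map $\mathbb R^3$ into the affine hull of $B$ by
$$\xi(u,v,w)=\xi^*+\delta\bigl(u(\xi^1-\xi^0)+v(\xi^2-\xi^0)+w(\xi^3-\xi^0)\bigr).$$
Call $(\xi^*,\delta)$ *admissible* if the images of all $2n$ sets lie in $\Delta$ and
$$0<\delta\le\frac1{2(n+1)(2n+1)}.\tag{5}$$
Every $\xi^*$ in the relative interior of $\Delta$ is admissible with all sufficiently small $\delta$. Denote the family of images by $\mathcal K(\varepsilon,\xi^*,\delta)$.

**Lemma 10.** *For admissible $(\xi^*,\delta)$, the members of $\mathcal K(\varepsilon,\xi^*,\delta)$ are pairwise disjoint. If a regular problem realizes this family, and the $2n$ corresponding solutions span an affine space of dimension $N$, then $\varepsilon$ has sign rank at most $N+1$.*

*Proof.* The sets $K_i$ have different first coordinates, and the sets $K'_j$ have different second coordinates. The affine function $w-i^2-\theta_{ij}(u-i)$ equals $-1/32$ on $K_i$. At the generators of $K'_j$ with index $i+q$, it equals
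$$q^2+2qt+\tfrac14\bigl(\varepsilon_{i+q,j}t-\varepsilon_{ij}q-\varepsilon_{ij}t\bigr).$$
This is zero for $q=0$. For $q\ne0$, it is at least $q^2-\frac34|q|-\frac18>0$. Hence $K_i\cap K'_j=\emptyset$.

Let $x_i$ and $y_j$ be the solutions belonging to $K_i$ and $K'_j$, and let $D$ be their convex hull. Put $f_l=\xi^l\circ f$ and $\eta_i=\xi(i,0,i^2-\frac1{32})$. Then $\eta_i=\sum_l\lambda_{il}\xi^l$ with $\lambda_{il}\ge1/8$, and $\sum_l\lambda_{il}f_l(x_i,\cdot)\ge0$ on $D$.

Lemma 4 gives affine minorants $a_{il}$ of $f_l(x_i,\cdot)$ on $D$ with $\sum_l\lambda_{il}a_{il}\ge0$. The differences $f_l(x_i,y)-a_{il}(y)$ are nonnegative, and their weighted sum is at most $\eta_i(f(x_i,y))$. Therefore
$$0\le f_l(x_i,y)-a_{il}(y)\le8\,\eta_i(f(x_i,y))\qquad(y\in D).\tag{6}$$

Fix $i,j$, and consider the affine function $k(u,v,w)=\xi(u,v,w)\bigl(f(x_i,y_j)\bigr)$. By (1),
$$k\ge0\ \text{ on }K_i,\qquad k<0\ \text{ on }K'_j.\tag{7}$$
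Put $\kappa=k(i,j,i^2-\frac1{32})\ge0$, and
$$\alpha=\partial_uk=\delta(f_1-f_0)(x_i,y_j),\qquad\gamma=-\partial_wk=-\delta(f_3-f_0)(x_i,y_j).$$
Evaluating $k$ at the two generators of $K'_j$ with index $i$ gives
$$\kappa\pm\tfrac14(\alpha-\theta_{ij}\gamma)-\tfrac1{32}\gamma<0.$$
Hence $0\le\kappa<\gamma/32$ and $|\alpha-\theta_{ij}\gamma|<\gamma/8$. By the definition of $\theta_{ij}$,
$$\varepsilon_{ij}(\alpha-2i\gamma)>\gamma/8.\tag{8}$$

Since $k$ is affine and nonnegative on $K_i$, and $j\le n$, its value at the end $v=0$ is at most $(n+1)\kappa$. Thus $\eta_i(f(x_i,y_j))<(n+1)\gamma/32$. At $y=y_j$, each difference in (6) therefore lies in $[0,(n+1)\gamma/4]$.

Define an affine function, independent of $j$, by
$$h_i=\delta\bigl(a_{i1}-a_{i0}+2i(a_{i3}-a_{i0})\bigr).$$
By (5),
$$|h_i(y_j)-(\alpha-2i\gamma)|\le\delta(1+2i)(n+1)\gamma/4\le\gamma/8.$$
Together with (8), this gives $\varepsilon_{ij}h_i(y_j)>0$. The functions $h_i$ are affine on an $N$-dimensional space, so the matrix $(h_i(y_j))$ has rank at most $N+1$. ∎

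For (iii) we use a different tool. A *comparison scheme* for $\mathcal K=(K_1,\dots,K_p)$ is a finite rooted binary tree with the following data.

- Each inner node carries functions $F,G:\{1,\dots,p\}\to[-\infty,+\infty]$. A pair $(s,t)$ moves to the first child if $F(s)<G(t)$, and to the second child otherwise.
- Each leaf carries a $Y$-valued function of $s$ alone or of $t$ alone. Its value must separate $(K_s,K_t)$ whenever a pair $(s,t)$ with $s\ne t$ reaches that leaf.

**Lemma 11.** *If $\mathcal K$ has a comparison scheme with $r$ leaves, then $d(\mathcal K)\le(m+1)r$.*

*Proof.* A *product term* is a function $u(s)v(t)$ with one factor real-valued and the other $Y$-valued. For each node we construct a sum $k(s,t)$ of product terms, one for each leaf below that node, which separates $(K_s,K_t)$ for all pairs $s\ne t$ reaching it. At a leaf this is given.

At an inner node, replace the finitely many values of $F$ and $G$ by integers in the same order. Then replace $F,G$ by $2F+1,2G$. The routing is unchanged, and there are no ties. If $k',k''$ belong to the two children, put
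$$k(s,t)=R^{G(t)}k'(s,t)+R^{F(s)}k''(s,t).$$
Separation is an open condition and is invariant under positive scaling. There are finitely many pairs, so a sufficiently large $R$ works for all of them.

At the root we obtain $k(s,t)=\sum_{\alpha=1}^ru_\alpha(s)v_\alpha(t)$. Put
$$x_s=(u_\alpha(s),v_\alpha(s))_{\alpha\le r}\in\mathbb R^{(m+1)r},\qquad b\bigl((u,v),(u',v')\bigr)=\sum_\alpha(u_\alpha v'_\alpha-u'_\alpha v_\alpha).$$
For $s\ne t$, the vector $b(x_s,x_t)=k(s,t)-k(t,s)$ separates $(K_s,K_t)$. In particular, $x_s\ne x_t$. Apply Lemma 6 with $E=\{x_1,\dots,x_p\}$, $W=\bigcup_sK_s$, and $\tau=x_s$ on $K_s$. ∎

**Lemma 12.** *If $m=3$, every family of size $p\ge2$ has a comparison scheme with $O(\log^3p)$ leaves. The implied constant is absolute.*

*Proof.* We describe the scheme in terms of two players. The first knows $s$, the second knows $t$, and both know the family and the results of earlier comparisons. Either player can announce one bit by a comparison with a constant. Branches reached by no pair are deleted.

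Identify the affine hull of $B$ with a plane. Choose disjoint smooth strictly convex bodies $P_s$ with $K_s\subset\operatorname{int}P_s$. We may assume that their horizontal projections $I_s=[a_s,c_s]$ have $2p$ distinct endpoints. It suffices for one player to name an oriented line that weakly separates $P_s$ and $P_t$.

*Step 1: orientation.* Two comparisons decide whether $I_s$ and $I_t$ are disjoint. If they are, a vertical line through an endpoint of $I_s$ works.

Otherwise one body lies below the other over $I_s\cap I_t$. This relation has no cycles (compare [17]). Indeed, a cycle of length at least four has a chord, because interval graphs are chordal, and the chord gives a shorter cycle. A cycle of length three is impossible, because three pairwise intersecting intervals have a common point. The relation therefore extends to a total order, and one comparison decides it. By symmetry, suppose that $P_s$ lies below $P_t$.

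Let $U_s$ be the concave upper boundary of $P_s$ and $L_t$ the convex lower boundary of $P_t$. Extend their derivatives to $\mathbb R$ monotonically, using the values $\pm\infty$. There is a unique $z_0\in\operatorname{int}(I_s\cap I_t)$ with $U_s'(z_0)=L_t'(z_0)$. For $z\ne z_0$,
$$z_0<z\iff U_s'(z)<L_t'(z),\qquad z_0>z\iff U_s'(z)>L_t'(z).\tag{9}$$

*Step 2: search for $z_0$.* Fix a binary tree of closed intervals with the following properties. The root contains every $I_s$ in its interior. Each inner interval is split into its two children. Each leaf contains at most one of the $2p$ endpoints. The depth is $h\le\lceil\log_2(2p)\rceil$, and the splitting points avoid all endpoints and all the finitely many points $z_0$.

The players maintain an interval $J\ni z_0$ of this tree, starting at the root. Each can determine $J$ from their own index and the earlier results. The search continues while $J$ contains an endpoint of $I_s$ and an endpoint of $I_t$.

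In one round, let $z$ be the splitting point of $J$. The following statements are tested in order, until one fails:

1. the endpoints of $I_s$ in $J$ all lie in one child $J_s$;
2. the endpoints of $I_t$ in $J$ all lie in one child $J_t$;
3. $J_s=J_t$;
4. $z_0\in J_s$.

The first two tests are announcements. The third takes two comparisons and succeeds along exactly one branch. The fourth takes one comparison by (9): the players compare $U_s'(z)$ with $L_t'(z)$, both multiplying by $-1$ if $J_s=J_t$ is the right child.

If all four tests succeed, call the round *quiet* and replace $J$ by $J_s=J_t$. Both players know this interval. A quiet round occupies a single branch of the scheme, whether the left or the right child was chosen.

Otherwise call the round *loud*. The players compare $U_s'(z)$ with $L_t'(z)$ and replace $J$ by the child containing $z_0$. Each then announces whether their own projection still has an endpoint in $J$.

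A loud round has a bounded number of outcomes, and it strictly decreases the number of endpoints of $I_s$ and $I_t$ in $J$. That number starts at four and is at least two while the search continues. Hence there are at most three loud rounds, among at most $h$ rounds in all. The search therefore has $O(h^3)$ outcomes.

*Step 3: choice of the line.* When the search stops, $J=[z_1,z_2]$ contains $z_0$ in its interior and contains no endpoint of one of the two projections. That projection contains $J$. Suppose that it is $I_s$. The other case follows by exchanging the players and reflecting the plane vertically.

The bodies whose projections contain $J$ form a stack, totally ordered by height. The second player finds the highest member $P_q$ of the stack that lies below $P_t$. It is either $P_s$ or lies above $P_s$, and one comparison decides which. If $q=s$, the second player names a line separating $P_q$ and $P_t$.

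Suppose that $q\ne s$. The first player chooses a line strictly separating $P_s$ from the next higher member of the stack. This line is the graph of an affine function $\ell$, of slope $\theta$, and
$$\ell>U_s\ \text{ on }I_s,\qquad \ell<L_q<L_t\ \text{ on }J\cap I_t.\tag{10}$$
Two more comparisons distinguish the following cases.

- If $L_t'(z_1)\le\theta\le L_t'(z_2)$, the minimum of $L_t-\ell$ on $I_t$ is attained in $J$. By (10), the first player can name $\ell$.
- If $\theta>L_t'(z_2)$, then $z_2\in\operatorname{int}I_t$. The second player names the tangent $\lambda$ to $L_t$ at $z_2$, which satisfies $\lambda\le L_t$. We have $\lambda(z_2)>\ell(z_2)$, and $\lambda$ has smaller slope than $\ell$. Thus $\lambda>\ell>U_s$ on $I_s\cap(-\infty,z_2]$. By (9), $U_s'(z_2)<L_t'(z_2)$, so $\lambda-U_s$ increases to the right of $z_2$. Hence $\lambda>U_s$ throughout $I_s$.
- If $\theta<L_t'(z_1)$, the tangent to $L_t$ at $z_1$ works by the mirror argument.

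Steps 1 and 3 multiply the number of leaves by a constant, so the total is $O(h^3)$. ∎

*Proof of Theorem 9.* (i) Choose $y_{st}$ separating $(K_s,K_t)$, with $y_{ts}=-y_{st}$ and $y_{ss}=0$. Let $E$ be the standard basis of $\mathbb R^p$, and put $b(x,x')=\sum_{s,t}x_sx'_ty_{st}$. Apply Lemma 6 with $\tau$ equal to the $s$th basis vector on $K_s$. The feasible set is a simplex of dimension $p-1$.

(ii) Number the intervals $K_s$ in their order along $B$. Choose $y_s$ separating $(K_1\cup\dots\cup K_s,\ K_{s+1}\cup\dots\cup K_p)$, and put $x_s=\sum_{i<s}y_i\in\mathbb R^2$. Then $x_t-x_s$ separates $(K_s,K_t)$ for $s\ne t$. Apply Lemma 6 with $E=\{x_1,\dots,x_p\}$, $b(x,x')=x'-x$, and $\tau=x_s$ on $K_s$.

(iii) Combine Lemmas 11 and 12.

(iv) Apply Lemmas 5 and 10 with $n=\lfloor p/2\rfloor$. If $p$ is odd, add a singleton disjoint from the other sets. This gives $D_C(p)\ge n/32-1\ge p/64-2$. ∎

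The following example shows that the lower bound depends on convexity in the second variable.

**Example 13.** Take $y_{st}$ as in the proof of (i), and let $A=[1,p]$. Put
$$\omega_s(x)=\max\{0,1-|x-s|\},\qquad f(x,y)=\sum_{s,t}\omega_s(x)\omega_t(y)y_{st}.$$
This bifunction is continuous, monotone, and zero on the diagonal. For $\xi\in K_s$ and $y\ne s$, we have $\xi(f(s,y))>0>\xi(f(y,s))$. Thus $S_\xi=\{s\}$. Without convexity, one variable suffices for every family and every $m$.

We can now answer the question in the Introduction.

**Theorem 14.** *Let $m\ge4$, let $C$ be as in Section 2, and let $M=[0,1]$. There is a regular problem with a constant feasible set in $\ell^2$ such that:*

*(i) at $\mu=0$, every cell is a singleton;*

*(ii) for each $\mu>0$, every regular problem without parameter that has the same cells as this problem at $\mu$ has a solution set with infinite-dimensional affine hull.*

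*Proof.* Let $\bar\xi$ be the center of $\Delta$. In the relative interior of $\Delta$, choose disjoint closed three-dimensional balls that miss $\bar\xi$ and converge to it. For each large $n$, place in the $n$th ball an admissible family $\mathcal K(\varepsilon^{(n)},\xi_n^*,\delta_n)$, where $\varepsilon^{(n)}$ is given by Lemma 5. Let $\mathcal L$ be the collection of all their members.

For $K\in\mathcal L$, put $K^\mu=\bar\xi+\mu(K-\bar\xi)$. In $B\times M$, collapse each set $K^\mu\times\{\mu\}$ to a point and make no other identifications. The set
$$\{(\bar\xi,\bar\xi)\}\cup\bigcup_{K\in\mathcal L}K\times K$$
is compact. The equivalence relation is the union of the diagonal and a continuous image of the product of this set with $M$, so it is closed. The quotient $T$ is therefore compact and metrizable.

The quotient mapping satisfies Theorem 7(i). That theorem gives a regular problem whose cells at $\mu$ are the sets $K^\mu$ and the remaining singletons. This proves (i).

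For $\mu>0$, the $n$th scaled family is
$$\mathcal K\bigl(\varepsilon^{(n)},\ \bar\xi+\mu(\xi_n^*-\bar\xi),\ \mu\delta_n\bigr),$$
and it is still admissible. By Lemma 10, any regular problem with these cells has solutions spanning dimension at least $n/32-1$, for every large $n$. ∎

**Remark 15.** The results also apply to strictly monotone problems, the class considered in [1–3]. If $f$ is regular, put
$$\hat f(x,y,\mu)=2f\bigl(x,\tfrac12(x+y),\mu\bigr).$$
For $x\ne y$ we have $f-\hat f\in\operatorname{int}C$, so $\hat f$ is regular and strictly monotone. It has the same sets $S_\xi(\mu)$ as $f$. Hence all our constructions can be made strictly monotone in the same dimension.

Conversely, Lemma 10 uses regularity only through $C$-convexity and (7). Its conclusion therefore also holds for strictly monotone bifunctions that are merely $C$-convex in the second variable.

## 4. Vector Optimization Problem

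Let $f(x,y)=g(y)-g(x)$, where $g:A\to Y$ is continuous and $C$-strictly convex on a nonempty compact convex set $A$. This problem is regular. The next statement is the familiar passage to the outcome space, with Lemma 6 used to retain strict convexity.

**Theorem 16.** *Every such optimization problem has the same cells as a continuous $C$-strictly convex optimization problem on a compact convex subset of $\mathbb R^m$.*

*Proof.* By (1), $g$ is injective on $S$. Moreover, $\xi(g(x)-g(\sigma(\xi)))>0$ for $x\in S\setminus\{\sigma(\xi)\}$. Apply Lemma 6 with $E=g(S)$, $W=B$, $\tau=g\circ\sigma$ and $b(u,v)=v-u$. The resulting bifunction is $\tilde g(v)-\tilde g(u)$, where $\tilde g(u)=u+\varphi(u)e$. Since $g$ is injective on $S$, the level sets of $\tau$ and $\sigma$ coincide. ∎

**Example 17.** Give the affine hull of $B$ a Euclidean structure, and take $A=B$. Define $g(x)\in Y$ by
$$\xi(g(x))=\|x\|^2-2\langle x,\xi\rangle\qquad(\xi\in B).$$
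Then $g$ is $C$-strictly convex and $\sigma(\xi)=\xi$. Thus the cells in Theorem 14 at $\mu=0$ are those of a quadratic optimization problem in $m-1$ variables.

At every $\mu>0$, they are not the cells of any finite-dimensional regular problem. By Theorem 16, they are not the cells of a regular optimization problem in any space. Nevertheless, $S(\cdot)$ is continuous on $[0,1]$, because $\sigma$ is continuous and $B$ is compact.

## 5. Conclusions

For regular problems, continuity and convexity of the cells characterize scalarized solution mappings up to an embedding. Optimization problems with $m$ criteria need at most $m$ variables to reproduce their cells, whereas equilibrium problems with $m\ge4$ may need infinitely many. For $p$ prescribed convex sets of weights, the worst-case number of variables grows linearly exactly when $m\ge4$.

The case $m=3$ is not completely settled here. We do not know whether $D_C(p)$ is bounded, or whether all the cells of a three-criteria problem can always be reproduced in finite dimension.
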